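\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\MB}{\mathfrak{M}(B)}
\newcommand{\Ror}{\mathcal{R}^{\mathrm{or}}}
\newcommand{\Rpp}{\mathcal{R}^{\mathrm{pp}}}
\newcommand{\Rhard}{\mathcal{R}^{\mathrm{hard}}}
\newcommand{\od}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{Latent Smoothness Determines the Exact Prompt Rate\\ of In-context Generators}
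\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pretrained generator that reads $n$ demonstrations can be no more accurate than those demonstrations allow. For tasks that are H\"older continuous in a $d$-dimensional latent parameter, Fu et al.\ (2026) showed that this limit has order $\sqrt{\log n/n}$ in total variation and that a Diffusion Transformer (DiT) reaches it. Their hard task family is not smooth and changes with $n$, so one may hope that smoothness, or fixing the family, removes the logarithm. We determine how far the rate can be improved in both directions. Under arbitrary positive bounds on the latent derivatives, the minimax risk is $(1+o(1))\sqrt{d\log k_n/(2n)}$, where $k_n\to\infty$ is an explicit function of the bounds. Every finite smoothness keeps the factor $\log n$, and analytic families have the exact rate $\sqrt{d\log\log n/(2n)}$. A DiT attains these constants, whereas committing to a single task costs a factor of exactly $2/\sqrt3$. When the family is fixed, a Denjoy--Carleman smoothness class guarantees the rate $n^{-1/2}$ if and only if it is quasianalytic. We also find the exact constants for fixed H\"older and Gevrey models.
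\end{abstract}

\section{Introduction}

In-context generation lets a user specify a distribution by showing examples of it. The generator is pretrained on many tasks, and at test time it must sample from a new task that it knows only through a prompt. Some of its error comes from imperfect learning and can be trained away. The rest comes from the prompt, which leaves several tasks plausible.

\citet{fu2026} quantified both parts for tasks indexed by a latent parameter $\theta\in[0,1]^d$. They proved that a Diffusion Transformer (DiT) can learn the posterior-predictive distribution to any accuracy. They also proved that the remaining error has worst-case order $\sqrt{\log n/n}$ when the task density is H\"older in $\theta$ with exponent at most one. The logarithm is unexpected, since a regular $d$-parameter model has error of order $n^{-1/2}$.

Their lower bound leaves room for improvement. It threads many densities along a polygonal path, and both the path and the prior depend on $n$. The authors remark that a fixed family, or one with more regularity, may admit a faster rate. Their bounds also leave the constant open, so they cannot measure the benefit of averaging over tasks, which they recommend over routing to a single task.

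We settle these questions with matching lower and upper bounds, summarized in Table~\ref{tab}.
\begin{itemize}
\item \textbf{Smoothness reduces the logarithm but does not remove it uniformly.} One formula gives the minimax risk, with its constant, under any positive bounds on the latent derivatives. Even if every derivative is bounded by one and the prior is uniform, the worst-case risk is asymptotic to $\sqrt{d\log\log n/(2n)}$.
\item \textbf{Posterior averaging is exactly minimax; hard routing is not.} The DiT attains the optimal constant in every class. The best generator that outputs the law of a single task is worse by the factor $2/\sqrt3$.
\item \textbf{For a fixed family, quasianalyticity is the threshold.} Every quasianalytic family, however singular, has risk $O(n^{-1/2})$ uniformly over priors. Every other Denjoy--Carleman class contains a family for which this fails. In H\"older classes, fixing the family and the prior does not even improve the constant.
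\end{itemize}

\begin{table}[t]
\centering
\caption{Leading term of $n$ times the predictive KL risk. The corresponding total-variation risk is $\sqrt{\text{entry}/(2n)}$. The last column takes the upper limit in $n$ before the supremum over models. \citet{fu2026} determined the order of the upper-left entry for $\beta_\theta\le1$.}
\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
Dependence on $\theta$ & Worst model for each $n$ & One fixed model\\
\midrule
H\"older, $\beta_\theta>0$ & $\frac{d}{2\beta_\theta}\log n$ & $\frac{d}{2\beta_\theta}\log n$\\[3pt]
Gevrey, $s>1$ & $ds\log\log n$ & $d(s-1)\log\log n$\\[3pt]
Analytic & $d\log\log n$ & bounded for each model\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:setup} recalls the model and defines the risks. Section~\ref{sec:main} states the theorems and explains why they hold, and Section~\ref{sec:disc} discusses their scope. All proofs are in the appendices.

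\subsection{Related Work}

\textit{(A) ICL theory.}
Bayesian analyses of in-context learning (ICL) separate pretraining error from test-time uncertainty \citep{jeon2024,wakayama2025}, and \citet{xu2026} bound the generalization error of in-context score learning. The closest work is \citet{fu2026}, whose model and DiT guarantee we use. Their prompt bound divides the total information in the prompt by $n$, in the manner of \citet{haussler1997} and \citet{yang1999}. That information is already $\frac d2\log n$ in regular models \citep{clarke1990}, so this method cannot detect any gain from smoothness beyond Lipschitz continuity.

\textit{(B) Predictive density estimation.}
Local entropy controls minimax rates up to constants \citep{lecam1973,birge1983}. We combine it with a mixture code to retain the leading constant. Exact constants are known for regular models \citep{aslan2006} and for Gaussian sequence models, where plug-in rules are suboptimal \citep{xu2010,mukherjee2015}. \citet{watanabe2009} uses resolution of singularities to obtain KL risk of order $1/n$ for a fixed analytic model, a fixed true distribution and a sufficiently regular prior density. Our quasianalytic bound adapts his factorization to pairs of parameters, which gives uniformity over tasks and priors. Controlling local entropy by normalized differences follows \citet{gassiat2014}. \citet{rasooli2026} construct Gevrey examples for an information-fusion problem and note that these cannot lie in one quasianalytic class, but do not classify the risks of quasianalytic models.

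\textit{(C) Geometric and coding tools.}
The method of local polynomial approximation is due to \citet{yomdin1987}. In dynamics it yields a factor $d/r$ for $C^r$ maps and an iterated logarithm for analytic maps \citep{yomdin1991,burguet2015}, which parallel our rates. \citet{zhang2023} bound covering numbers of polynomial images in finite dimension. We need a Hilbert-space version, and derive one from \citet{warren1968} and the random-separation argument of \citet{dudley1978}. Our lower bounds use the threshold effect of nonlinear modulation \citep{shannon1949} and a strong converse \citep{wolfowitz1957}; compare the all-or-nothing transitions of \citet{nilesweed2020}.

\section{In-Context Generation Setup and Risks}\label{sec:setup}

\subsection{Data-generating process}

Fix $d\ge1$ and let $\gT=[0,1]^d$. A \emph{model} $\gM=(g,\Pi)$ consists of a jointly Borel \emph{family} of densities $(g_\theta)_{\theta\in\gT}$ on a unit cube $\mathcal U$ and a Borel prior $\Pi$ on $\gT$. A task $\Theta\sim\Pi$ is drawn, followed by examples $U_1,U_2,\dots$ that are i.i.d.\ with density $g_\Theta$.

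For \textbf{sample-only prompts}, $U_i=Z_i$ and $H_n=U_{1:n}$. For \textbf{input--output prompts}, $U_i=(X_i,Z_i)$ and $H_n=(U_{1:n},X_{n+1})$. All results hold for both. Let $q_\theta$ be the density of $Z_{n+1}$ given $H_n$ and $\Theta=\theta$, that is, $g_\theta$ or $g_\theta(\cdot\mid X_{n+1})$. The posterior predictive is $\bar q=\E[q_\Theta\mid H_n]$.

\subsection{Oracle, posterior-predictive and hard-routing risks}

We compare three total-variation (TV) risks:
\[
\Ror_n=\inf_Q\E\,\TV\bigl(Q(\cdot\mid H_n),q_\Theta\bigr),\qquad
\Rpp_n=\E\,\TV(\bar q,q_\Theta),\qquad
\Rhard_n=\inf_{\hat\theta}\E\,\TV\bigl(q_{\hat\theta(H_n)},q_\Theta\bigr).
\]
Here $Q$ ranges over probability kernels and $\hat\theta$ over Borel maps into $\gT$. Both may depend on $\gM$, so a lower bound on $\Ror_n$ applies to every generator, whatever its pretraining. The predictive KL risk is $\gK_n=\E\,\KL(q_\Theta\|\bar q)$. By the inequalities of Pinsker and Jensen,
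\begin{equation}\label{eq:chain}
\Ror_n\le\Rpp_n\le\sqrt{\gK_n/2}.
\end{equation}

\subsection{The pretrained Diffusion Transformer}

We use one fact about DiTs. Suppose that the densities have a common positive lower bound and a common H\"older bound on $\mathcal U$, and that $\|g_\theta-g_{\theta'}\|_\infty\le H_\theta|\theta-\theta'|^{\beta_\theta}$ with $\beta_\theta\in(0,1]$. Apply Theorem~3.1 of \citet{fu2026} with accuracy and failure probability $1/n$. It gives a DiT generator $\widehat P_n$, trained by denoising score matching to optimization gap $O(n^{-2})$, such that
\begin{equation}\label{eq:dit}
\E\,\TV\bigl(\widehat P_n(\cdot\mid H_n),\bar q\bigr)\le C/n ,
\end{equation}
where the expectation includes training. The numbers of parameters, pretraining episodes and sampling steps are polynomial in $n$. The procedure and $C$ depend on the dimensions and the bounds just listed, but not otherwise on $\gM$.

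\section{Theoretical Guarantees}\label{sec:main}

\textbf{Task-family assumptions.}
For $r>0$ and $j=\lceil r\rceil-1$, define the latent seminorm
\[
[g]_r=\max_{|\alpha|=j}\ \sup_{u\in\mathcal U}\ \sup_{\theta\ne\theta'}
\frac{|\partial_\theta^\alpha g_\theta(u)-\partial_\theta^\alpha g_{\theta'}(u)|}{|\theta-\theta'|^{\,r-j}} .
\]
For integer $r$, this is the supremum of the $r$th partial derivatives, up to a factor $\sqrt d$. A \emph{derivative budget} is a collection $B=(B_r)_{r\in\gI}$ of positive numbers, where $\gI\subset(0,\infty)$ is nonempty and has finitely many points in each bounded interval. Write $r_0=\min\gI$.

\begin{assumption}[Positive densities with a derivative budget]\label{ass}
Fix $\beta>0$, $L_\beta>1$, $\underline p\in(0,1)$ and a budget $B$. Every $g_\theta$ satisfies $g_\theta\ge\underline p$ and $\|g_\theta\|_{C^\beta(\mathcal U)}\le L_\beta$, and $[g]_r\le B_r$ for all $r\in\gI$. The prior is arbitrary.
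\end{assumption}

Let $\MB$ be the class of these models. The \emph{H\"older} budget has $\gI=\{\beta_\theta\}$; for $\beta_\theta\le1$ it gives exactly the nondegenerate class of \citet{fu2026}. The \emph{Gevrey} budget of order $s\ge0$ has $\gI=\{1,2,\dots\}$ and $B_r=A^r(r!)^s$ for some $A>0$. Order one is the analytic case.

\subsection{An exact prompt rate for every derivative budget}

The budget enters the rate through one number,
\begin{equation}\label{eq:kn}
k_n=\min_{r\in\gI}\ \max\bigl\{r,\ (B_r\sqrt n)^{1/r}\bigr\}.
\end{equation}
Roughly, $k_n$ counts the oscillations of amplitude $n^{-1/2}$ that the budget allows along one latent coordinate. For every budget, $k_n\to\infty$ and $\log k_n=O(\log n)$.

\begin{theorem}[Exact finite-prompt rate]\label{thm:uniform}
Under Assumption~\ref{ass}, as $n\to\infty$,
\[
\sup_{\MB}\gK_n\sim\frac{d\log k_n}{n},\qquad
\sup_{\MB}\Ror_n\sim\sup_{\MB}\Rpp_n\sim\sqrt{\frac{d\log k_n}{2n}} .
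\]
The same asymptotics hold if the prior is required to be uniform on $\gT$.
\end{theorem}

For a H\"older budget, $\log k_n\sim(\log n)/(2\beta_\theta)$. For a Gevrey budget, $(B_r\sqrt n)^{1/r}\asymp r^sn^{1/(2r)}$ and
\[
\log k_n\sim\max\{s,1\}\log\log n .
\]
Indeed, $r=\lceil\log n\rceil$ gives the upper estimate. For the lower estimate, either $r>\log n/(2(s+1)\log\log n)$ or $n^{1/(2r)}\ge(\log n)^{s+1}$. Thus Gevrey orders below one bring no further gain.

\textbf{Why the local geometry matters.}
A regular family contains $n^{d/2}$ distinguishable tasks, but only boundedly many lie within $O(n^{-1/2})$ of any one density. The error is governed by this local count. Up to error $n^{-1/2}$, a family in $\MB$ is a union of polynomial images, and together they contribute at most $k_n^{d+o(1)}$ to the count. A vanishing fraction of the prompt suffices to locate the relevant neighborhood. The rest of the prompt then carries at most $(1+o(1))d\log k_n$ nats about the task.

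\textbf{A hard family made of shifted waves.}
Split the output interval into about $\log^2k$ blocks, with $k=k_n^{1-o(1)}$. On block $i$, add to the uniform density a square wave of amplitude $a$ and phase $\langle\omega_i,\theta\rangle$, where $\omega_i\in[0,k]^d$ is random. This gives about $k^d$ nearly orthogonal perturbations. While $na^2/2<d\log k$, no generator correlates with the true perturbation, so its TV error is about $a/2$. A smoothed version of this family fits the budget. Square waves asymptotically attain equality in Pinsker's inequality, so the constants in \eqref{eq:chain} agree.

\subsection{A DiT attains the constant, and hard routing does not}

\begin{corollary}[Exact minimaxity of the DiT]\label{cor:dit}
Under Assumption~\ref{ass}, the risk of $\widehat P_n$ is at most $\Rpp_n+C/n$ for every $\gM\in\MB$. Hence
\[
\sup_{\MB}\E\,\TV\bigl(\widehat P_n(\cdot\mid H_n),q_\Theta\bigr)\sim\sqrt{\frac{d\log k_n}{2n}} .
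\]
The procedure depends on the budget only through $(r_0,B_{r_0})$.
\end{corollary}

A DiT designed for Lipschitz families therefore adapts to any additional smoothness with the optimal constant. Selecting one task does not achieve this, even when the model is known.

\begin{theorem}[The price of hard routing]\label{thm:hard}
Under Assumption~\ref{ass},
\[
\sup_{\MB}\Rhard_n\sim\frac2{\sqrt3}\sqrt{\frac{d\log k_n}{2n}} .
\]
\end{theorem}

\textbf{Where the factor comes from.}
At each output value, averaging pays the mean absolute deviation of the posterior on the density, which is at most one standard deviation. Routing to a posterior draw pays the mean absolute difference of two draws. This is at most $2/\sqrt3$ standard deviations, with equality for a uniform law \citep{glasser1962}. Replacing the square wave by a sawtooth makes the perturbation values uniform, and then no router does better.

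\subsection{The parametric rate for a fixed task family}

We now fix the family before letting $n$ grow. Call $B$ a \emph{Denjoy--Carleman} budget if $\gI=\{1,2,\dots\}$ and $(B_r/r!)_{r\ge0}$ is log-convex, with $B_0=1$. It is \emph{quasianalytic} if $\sum_r B_{r-1}/B_r=\infty$. By the Denjoy--Carleman theorem, this is the condition for functions in the class to be determined by their Taylor series.

\begin{theorem}[Quasianalyticity is the threshold]\label{thm:qa}
Let $B$ be a Denjoy--Carleman budget.
\begin{itemize}
\item \textbf{Parametric upper bound.} If $B$ is quasianalytic, then for every family $g$ satisfying Assumption~\ref{ass} there is $C_g<\infty$ such that $\gK_n\le C_g/n$ for all priors and all $n\ge1$.
\item \textbf{Converse.} Otherwise some model in $\MB$, with the uniform prior, has $\limsup_n\sqrt n\,\Ror_n=\infty$.
\end{itemize}
\end{theorem}

The upper bound needs neither identifiability nor nonsingular Fisher information. By Corollary~\ref{cor:dit}, the DiT has risk $O(n^{-1/2})$ on each such family. On the other side of the threshold, the loss can be computed exactly.

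\begin{theorem}[Exact constants for fixed models]\label{thm:fixed}
Let $\mathcal L_n$ be any one of $n\gK_n$, $2n(\Rpp_n)^2$ and $2n(\Ror_n)^2$. For a H\"older budget and for a Gevrey budget of order $s>1$, respectively,
\[
\sup_{\MB}\ \limsup_{n\to\infty}\frac{\mathcal L_n}{\log n}=\frac d{2\beta_\theta},
\qquad
\sup_{\MB}\ \limsup_{n\to\infty}\frac{\mathcal L_n}{\log\log n}=d(s-1).
\]
Both suprema are unchanged if the prior is required to be uniform.
\end{theorem}

\textbf{Why flatness matters.}
To make one model hard at infinitely many prompt lengths, we stack hard families of decreasing amplitude. Each layer is locally constant on most of $\gT$, so that it reveals nothing about the finer layers. Such layers exist precisely when the class is not quasianalytic. At amplitude $n^{-1/2}$, a Gevrey function can oscillate $(\log n)^s$ times, but it can move between flat points only $(\log n)^{s-1}$ times. This accounts for the gap between $ds$ and $d(s-1)$.

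\section{Conclusion and Discussion}\label{sec:disc}

We determined the exact minimax prompt rate under every derivative budget, and characterized the Denjoy--Carleman classes in which every fixed family has the parametric rate.

\textbf{Latent dimension does not determine the number of demonstrations needed.}
What matters is how often the family returns near the same distribution. Smoothness limits this number, and averaging over the returning branches is strictly better in the worst case than choosing one.

\textbf{Scope of the results.}
The asymptotics hold for fixed $d$, and the iterated-logarithm limits may be approached slowly. The DiT statements inherit the optimization assumption behind \eqref{eq:dit}. The fixed-model lower bounds hold along subsequences. This is unavoidable: $\sum_{j\le n}\gK_j=O(\log n)$ by \citet[Appendix~H]{fu2026}, so $\liminf_n n\gK_n<\infty$ for every fixed model. We have not determined the fixed-model growth rate for general non-quasianalytic budgets.

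\appendix

\section{Upper Bounds via Local Entropy}\label{app:upper}

We first convert local entropy into predictive risk, then bound the local entropy of $\MB$, and finally treat hard routing.

Throughout the appendices, $\|\cdot\|$ is the $L^2$ norm and $|E|$ is the volume of a set $E$. A set is $\epsilon$-separated if its pairwise distances are at least $\epsilon$. A subset of $L^2$ has \emph{local entropy $(\Lambda,D)$ at scale $\epsilon$} if, for every $R\ge1$, each of its $\epsilon$-separated subsets that lies in a ball of radius $R\epsilon$ has at most $e^\Lambda R^D$ points. For positive densities, Taylor's theorem for $x\log x$ gives
\begin{equation}\label{eq:kl}
\frac12\int\frac{(p-q)^2}{\max(p,q)}\le\KL(p\|q)\le\frac12\int\frac{(p-q)^2}{\min(p,q)} .
\end{equation}

\subsection{From local entropy to one-step prediction}

\begin{lemma}[Localized information bound]\label{lem:local}
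Let $\underline p\le g_\theta\le L_\beta$, $\epsilon=4/\sqrt n$, $2\le\Lambda\le n$ and $0\le\Lambda'\le\Lambda$. Suppose that, at scale $\epsilon$, the family has local entropy $(\Lambda,D)$ and the subfamily indexed by a Borel set $E\subset\gT$ has local entropy $(\Lambda',D)$. Then, for every prior,
\[
n\gK_n\le\Lambda'+\Pi(E^c)\Lambda+C\log\Lambda,\qquad C=C(D,\underline p,L_\beta).
\]
In particular, $n\gK_n\le\Lambda+C\log\Lambda$.
\end{lemma}

\begin{proof}
Take a maximal $\epsilon$-separated subset $\gN'$ of the subfamily and extend it to a maximal $\epsilon$-separated subset $\gN$ of the family. Both are finite. Let $f_\theta$ be a nearest point to $g_\theta$, chosen in $\gN'$ if $\theta\in E$ and in $\gN$ otherwise. Then $\|f_\theta-g_\theta\|\le\epsilon$.

\emph{Localization.} Put $n_1=\lceil n/\Lambda\rceil$, let $\mathbb P$ be the empirical measure of $U_{1:n_1}$, and let $\hat g$ minimize $\|f\|^2-2\mathbb Pf$ over $\gN$. Fix $\theta$, and let $f\in\gN$ have $\Delta=\|f-f_\theta\|\ge4\epsilon$. If $\hat g=f$, then
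\[
2(\mathbb P-\E_\theta)(f-f_\theta)\ge\|f-g_\theta\|^2-\|f_\theta-g_\theta\|^2\ge\Delta^2-2\Delta\epsilon\ge\Delta^2/2 .
\]
The function $f-f_\theta$ is bounded by $L_\beta$ and has variance at most $L_\beta\Delta^2$. By Bernstein's inequality, this event has probability at most $e^{-cn_1\Delta^2}$. Put $\rho=\|\hat g-f_\theta\|/\epsilon$. Since $n_1\epsilon^2\ge1/\Lambda$,
\[
\Pr{}_\theta(R\le\rho<2R)\le e^\Lambda(2R)^De^{-cR^2/\Lambda}\le e^{-R}\qquad\text{for }R\ge C\Lambda .
\]
Summing over dyadic $R$ gives $\E_\theta\rho\le C\Lambda$.

\emph{A mixture centered at $\hat g$.} Let $\Lambda(f)$ equal $\Lambda'$ on $\gN'$ and $\Lambda$ elsewhere. Define probabilities on $\gN$ by
\[
w(f)\propto e^{-\Lambda(f)}\bigl(1+\|f-\hat g\|/\epsilon\bigr)^{-D-1}.
\]
By summing over dyadic shells, the normalizing constant is at most $2^{D+2}$. The mixture $\sum_fw(f)f^{\otimes(n+1-n_1)}$ is a conditional law for $U_{n_1+1:n+1}$ given $U_{1:n_1}$. The expected KL divergence to any such law bounds the conditional mutual information. Keeping only the component $f_\Theta$, and using \eqref{eq:kl} and Jensen's inequality, we get
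\[
I(\Theta;U_{n_1+1:n+1}\mid U_{1:n_1})\le\E\log\frac1{w(f_\Theta)}+\frac{n\epsilon^2}{2\underline p}\le\Lambda'+\Pi(E^c)\Lambda+C\log\Lambda .
\]

\emph{The last step.} As in \citet[Appendix~H]{fu2026}, put $I_j=I(\Theta;U_{j+1}\mid U_{1:j})$. The chain rule and exchangeability give $I_j-I_{j+1}=I(U_{j+1};U_{j+2}\mid U_{1:j})\ge0$. Also $\gK_n=I(\Theta;Z_{n+1}\mid H_n)\le I_n$ for both prompt types. The left side of the last display is therefore $\sum_{j=n_1}^nI_j\ge n(1-1/\Lambda)\gK_n$. The right side is $O(\Lambda)$, so dividing by $1-1/\Lambda$ adds only a constant.
\end{proof}

\subsection{Local entropy of smooth families}

We use Warren's theorem \citep{warren1968}: $m\ge d$ real polynomials of degree at most $k$ in $d$ variables take at most $(4ekm/d)^d$ sign patterns in $\{\pm1\}^m$.

\begin{lemma}[Polynomial images]\label{lem:poly}
Let $F$ be a polynomial map of degree at most $k$ from $\R^d$ to a Hilbert space, and let $k,R\ge1$. An $\epsilon$-separated subset of its image in a ball of radius $R\epsilon$ has at most $(CkR\log(2kR))^d$ points, where $C$ is absolute.
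\end{lemma}

\begin{proof}
After translation and scaling, we have $K$ points in the unit ball that are $1/R$-separated. We may assume $\log K\ge d$, and we may project onto the span of the points. For two of them, $x$ and $y$, let $\vartheta$ be the angle between $(x,1)$ and $(y,1)$. The triangle that these vectors span has area at least $\|x-y\|/2$ and at most $\sin\vartheta$, so $\vartheta\ge1/(2R)$.

A uniformly random hyperplane through the origin separates the two vectors with probability $\vartheta/\pi\ge1/(2\pi R)$. By a union bound, there are $m=\lceil4\pi R\log K\rceil\le14R\log K$ hyperplanes that avoid all the lifted points and separate every pair. If $v_1,\dots,v_m$ are their normals, the polynomials $\langle v_i,(F(\theta),1)\rangle$ take at least $K$ sign patterns. Warren's theorem gives $t\le56ekR\log t$ for $t=K^{1/d}$. Since $\log t\le\sqrt t$, this implies $\log t\le2\log(56ekR)$, and the claim follows.
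\end{proof}

\begin{proposition}[Local entropy under a budget]\label{prop:entropy}
Every family in $\MB$ has local entropy $(\Lambda_n,2d)$ at scale $4/\sqrt n$, where $\Lambda_n=d\log k_n+d\log\log k_n+O(1)$. Consequently,
\begin{equation}\label{eq:upper}
\sup_{\MB}n\gK_n\le d\log k_n+O(\log\log k_n).
\end{equation}
\end{proposition}

\begin{proof}
Let $r$ attain the minimum in \eqref{eq:kn}, and put $j=\lceil r\rceil-1$ and $b=\lceil2edk_n/r\rceil$. Divide $\gT$ into $b^d$ equal cubes. On each cube, replace $g$ by its Taylor polynomial of degree $j$ in $\theta$ at the center. Since $j!\ge(r/2e)^r$, the error is at most
\[
B_r(d/b)^r/j!\le B_r\bigl(2ed/(br)\bigr)^r\le B_rk_n^{-r}\le n^{-1/2}=\epsilon/4 .
\]
An $\epsilon$-separated set in a ball of radius $R\epsilon$ thus becomes $\epsilon/2$-separated in a ball of radius $3R\epsilon/2$. Apply Lemma~\ref{lem:poly} on each cube with $k=\lceil r\rceil$. Because $r_0\le r\le k_n$, we have $b\lceil r\rceil\le Ck_n$, so the total count is at most $(Ck_n\log k_n)^dR^{2d}$. Lemma~\ref{lem:local} now gives \eqref{eq:upper}.
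\end{proof}

\subsection{Routing to a posterior draw}

\begin{lemma}[Hard-routing upper bound]\label{lem:route}
For every $\eta>0$ there are $C,c>0$ such that, on $\MB$,
\[
(\Rhard_n)^2\le\tfrac23(1+\eta)\gK_n+Ce^{-cn}.
\]
\end{lemma}

\begin{proof}
Draw $\Theta'$ from the posterior, independently of $\Theta$ given $H_n$. Fixing the seed of this draw shows that $\Rhard_n\le\E\,\TV(q_\Theta,q_{\Theta'})$. For i.i.d.\ bounded variables $Y,Y'$ with quantile function $F^{-1}$, the Cauchy--Schwarz inequality gives
\[
\E|Y-Y'|=2\int_0^1(2t-1)\bigl(F^{-1}(t)-\E Y\bigr)\od t\le\tfrac2{\sqrt3}\sqrt{\operatorname{Var}Y}.
\]
Apply this to $q_\Theta(z)$ given $H_n$, and then apply Cauchy--Schwarz with weight $\bar q$:
\[
\Rhard_n\le\tfrac1{\sqrt3}\,\E\int\sqrt{\operatorname{Var}(q_\Theta(z)\mid H_n)}\od z\le\Bigl(\tfrac13\,\E\int(q_\Theta-\bar q)^2/\bar q\Bigr)^{1/2}.
\]
Both $q_\Theta$ and $\bar q$ take values in $[\underline p/L_\beta,L_\beta/\underline p]$. By \eqref{eq:kl}, it therefore suffices to show that $\Pr(\|q_\Theta-\bar q\|_\infty>2t)\le Ce^{-cn}$ for each fixed $t>0$.

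By the spatial H\"older bound and Hoeffding's inequality, a histogram of $U_{1:n}$ with fixed small bins is within any prescribed uniform distance of $g_\Theta$, except with probability $Ce^{-cn}$. The same holds for $g_{\Theta'}$, because $(H_n,\Theta')$ has the law of $(H_n,\Theta)$. Since $\|q_\theta-q_{\theta'}\|_\infty\le C\|g_\theta-g_{\theta'}\|_\infty$, the event $\mathcal A=\{\|q_\Theta-q_{\Theta'}\|_\infty>t\}$ has probability at most $Ce^{-cn}$. Finally, $\|q_\Theta-\bar q\|_\infty\le t+C\Pr(\mathcal A\mid H_n,\Theta)$, and Markov's inequality completes the proof.
\end{proof}

\section{Lower Bounds via Shifted Waves}\label{app:lower}

Our hard densities depend only on the first output coordinate. All other coordinates, including the query, are then independent noise. Conditioning on them and marginalizing the generated output turns any generator, or any router, into one for scalar sample-only prompts without increasing its loss. We may therefore take $\mathcal U=[0,1]$.

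Fix $\delta\in(0,1/10)$. Constants may depend on $\delta$ and the class, but not on $k$ or $n$. Let $\psi$ be the $1$-periodic function given on $[0,1)$ by the \emph{square wave} $\operatorname{sign}(2t-1)$ or the \emph{sawtooth} $\sqrt3(2t-1)$. In both cases $\int_0^1\psi=0$ and $\int_0^1\psi^2=1$. The number
\[
\gamma=\int_0^1\!\!\int_0^1|\psi(t)-\psi(u)|\od t\od u
\]
equals $1$ for the square wave and $2/\sqrt3$ for the sawtooth. For large $k$, put $m=\lceil\log^2k\rceil$. Given $\omega_1,\dots,\omega_m\in[0,k]^d$, define
\[
h_\theta(z)=\psi\bigl(mz+\langle\omega_i,\theta\rangle\bigr)\qquad\text{for }z\in A_i=[(i-1)/m,\,i/m).
\]
Then $\int h_\theta=0$ and $\|h_\theta\|=1$.

\subsection{No output is close to many tasks}

\begin{lemma}[Small neighborhoods]\label{lem:small}
The frequencies can be chosen so that
\[
S(f)=\{\theta\in\gT:\|h_\theta-f\|_1<\gamma-\delta\}
\]
has volume at most $Ck^{-d}$. This holds for all $f=h_{\theta'}$ with $\theta'\in\gT$ and, in the square-wave case, for all $f\in L^1$.
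\end{lemma}

\begin{proof}
The periodic function $G(t)=\int_0^1|\psi(u+t)-\psi(u)|\od u$ takes values in $[0,2]$ and has mean $\gamma$. Moreover,
\[
\|h_\theta-h_{\theta'}\|_1=\bar G(\theta-\theta'),\qquad\bar G(v)=\frac1m\sum_{i=1}^mG(\langle\omega_i,v\rangle).
\]
Let $V=\{v\in[-1,1]^d:\bar G(v)<\gamma-\delta^2/2\}$, and draw the $\omega_i$ independently and uniformly. Suppose $\|v\|_\infty\ge8/(\delta^2k)$. Given all but one suitable coordinate of $\omega_i$, the variable $\langle\omega_i,v\rangle$ is uniform on an interval of length at least $8/\delta^2$. Hence $\E\bar G(v)\ge\gamma(1-\delta^2/8)\ge\gamma-\delta^2/4$, and Hoeffding's inequality gives $\Pr(v\in V)\le e^{-cm}$. Thus $\E|V|\le Ck^{-d}+2^de^{-cm}$, and we can fix frequencies with $|V|\le Ck^{-d}$. The first claim follows from $S(h_{\theta'})\subset\theta'+V$.

For the square wave, clipping $f$ to $[-1,1]$ only enlarges $S(f)$. When $|f|\le1$, we have $\|h_\theta-f\|_1=1-\langle h_\theta,f\rangle$. Suppose $\theta_1,\dots,\theta_J\in S(f)$ have pairwise differences outside $V$. Then $\langle h_{\theta_i},f\rangle>\delta$, and $\langle h_{\theta_i},h_{\theta_j}\rangle\le\delta^2/2$ for $i\ne j$. Therefore
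\[
J^2\delta^2\le\Bigl\|\sum_ih_{\theta_i}\Bigr\|^2\le J+J^2\delta^2/2 ,
\]
so $J\le2/\delta^2$. A maximal such collection covers $S(f)$ by at most $2/\delta^2$ translates of $V$.
\end{proof}

\begin{lemma}[Risk below the recovery threshold]\label{lem:converse}
Let
\begin{equation}\label{eq:a}
a=(1-3\delta)\sqrt{2d\log k/n}.
\end{equation}
Let $E\subset\gT$ be Borel. Suppose $g_*$ and $g_\theta$, $\theta\in E$, are densities with values in $[1-\delta,1+\delta]$ and $\|g_\theta-g_*-ah_\theta\|\le\delta a$. Then
\[
\int_E\E_\theta\TV\bigl(Q(\cdot\mid U_{1:n}),g_\theta\bigr)\od\theta\ge\frac a2(\gamma-3\delta)\Bigl(|E|-\frac C{\log k}\Bigr).
\]
This holds for every $Q=g_{\hat\theta}$ with $\hat\theta\in E$ and, in the square-wave case, for every kernel $Q$.
\end{lemma}

\begin{proof}
Consider the random set $S=\{\theta\in E:\TV(Q,g_\theta)<\frac a2(\gamma-3\delta)\}$. If $Q=g_{\hat\theta}$, the triangle inequality gives $S\subset S(h_{\hat\theta})$. For a general $Q$ whose absolutely continuous part has density $q$, it gives $S\subset S((q-g_*)/a)$. In both cases covered by the statement, $|S|\le Ck^{-d}$ for every sample.

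Let $\ell_\theta=\sum_{i\le n}\log(g_\theta/g_*)(U_i)$. By \eqref{eq:kl} and the bounds on the densities,
\[
\E_\theta\ell_\theta\le\frac{(1+\delta)^2}{1-\delta}\,\frac{na^2}2\le(1-2\delta)d\log k,\qquad\operatorname{Var}_\theta\ell_\theta\le Cna^2\le C\log k .
\]
With $\tau=(1-\delta)d\log k$, Chebyshev's inequality gives $\Pr_\theta(\ell_\theta>\tau)\le C/\log k$. On the complementary event we change measure to $g_*^{\otimes n}$:
\[
\int_E\Pr{}_\theta(\theta\in S)\od\theta\le\frac C{\log k}+e^\tau\E_*|S|\le\frac C{\log k}+Ck^{-\delta d}.
\]
When $\theta\notin S$, the loss is at least $\frac a2(\gamma-3\delta)$.
\end{proof}

\subsection{Smoothing the waves}

\begin{lemma}[A polynomial version]\label{lem:smooth}
For large $k$ there is a real function $\tilde h_\theta(z)$, polynomial in $\theta$ of degree at most $Ck$, such that for all $\theta\in\gT$ and all multi-indices $\alpha$,
\[
\int\tilde h_\theta=0,\qquad\|\tilde h_\theta-h_\theta\|\le\delta/2,\qquad\|\tilde h_\theta\|_{C^\beta}\le Cm^{\lceil\beta\rceil},\qquad|\partial_\theta^\alpha\tilde h_\theta|\le C(Ck)^{|\alpha|}.
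\]
\end{lemma}

\begin{proof}
Replace $\psi$ by a partial Fourier sum $\sum_{0<|l|\le L}\hat\psi_le^{2\pi\ii lt}$ within $\delta/8$ of it in $L^2$. The resulting function of $z$ is bounded by $C$ and is $Cm$-Lipschitz on each $A_i$. Convolve it on $\R/\mathbb Z$ with a fixed smooth probability kernel, rescaled to a kernel $\varphi$ supported in $[-\eta/m,\eta/m]$. This changes it by at most $C\sqrt\eta\le\delta/8$ in $L^2$, for a small constant $\eta$. We obtain
\[
\sum_{i,l}c_{il}(z)\,e^{\ii x_{il}},\qquad x_{il}=2\pi l\langle\omega_i,\theta\rangle,\qquad c_{il}=\hat\psi_l\,\varphi*\bigl(\mathbf 1_{A_i}e^{2\pi\ii lm\,\cdot}\bigr).
\]
Each $c_{il}$ has integral zero, and $\sum_{i,l}|\partial_z^jc_{il}|\le C\|\varphi^{(j)}\|_1\le C_jm^j$.

The number $X=2\pi Ldk$ bounds each $x_{il}$ and its first partial derivatives on $\gT$. Let $T_j$ be the Taylor polynomial of degree $j$ of the exponential, and put $J=2\lceil6X\rceil$. Define $\tilde h$ by replacing $e^{\ii x_{il}}$ with $T_J(\ii x_{il})$. The terms $l$ and $-l$ are conjugate, so $\tilde h$ is real. For $|x|\le X$ and $j\ge J/2$,
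\[
|e^{\ii x}-T_j(\ii x)|\le X^{j+1}/(j+1)!\le2^{-j}.
\]
This proves the first three claims. A $\theta$-derivative of $T_J(\ii x_{il})$ of order $j\le J$ is bounded by $X^j|T_{J-j}(\ii x_{il})|$. The last factor is at most $2$ if $j\le J/2$, and at most $e^X\le2^j$ otherwise. Derivatives of higher order vanish.
\end{proof}

To pass from derivatives to seminorms, suppose $|\partial_\theta^\alpha f|\le M_{|\alpha|}$ for all $\alpha$. An increment of a derivative of order $j=\lceil r\rceil-1$ is at most $\min\{2M_j,\sqrt d\,M_{j+1}|\theta-\theta'|\}$. Hence
\begin{equation}\label{eq:interp}
[f]_r\le2\sqrt d\,M_j^{\,j+1-r}M_{j+1}^{\,r-j}.
\end{equation}

\subsection{Proofs of the exact minimax rates}

\begin{proof}[Proof of Theorems~\ref{thm:uniform} and~\ref{thm:hard}]
The upper bounds follow from \eqref{eq:chain}, \eqref{eq:upper} and Lemma~\ref{lem:route}. For the lower bounds, set
\[
k=k_n/(\log k_n)^{1/r_0},\qquad g_\theta=1+a\tilde h_\theta,
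\]
with $a$ from \eqref{eq:a}, and take the uniform prior. Since $\log k=O(\log n)$, we have $a\|\tilde h_\theta\|_{C^\beta}\to0$ uniformly in $\theta$. For large $n$, the $g_\theta$ are therefore densities with values in $[1-\delta,1+\delta]$ that meet the spatial conditions of Assumption~\ref{ass}.

We check the budget. If $r\in\gI$ exceeds the degree of $\tilde h$, then $[g]_r=0$. Otherwise $r\le Ck<k_n$, and \eqref{eq:kn} forces $B_r\ge k_n^r/\sqrt n$. By \eqref{eq:interp},
\[
[g]_r\le Ca(Ck)^r\le C\sqrt{\log k_n}\,(Ck/k_n)^{r_0}B_r\le\frac{C}{\sqrt{\log k_n}}\,B_r ,
\]
uniformly in $r$. Thus the model belongs to $\MB$ for large $n$.

Apply Lemma~\ref{lem:converse} with $E=\gT$ and $g_*=1$. Since $\log k\sim\log k_n$, it gives the lower bound
\[
(1-o(1))(1-3\delta)(\gamma-3\delta)\sqrt{d\log k_n/(2n)}.
\]
This bounds $\Ror_n$ with $\gamma=1$ and $\Rhard_n$ with $\gamma=2/\sqrt3$. Let $\delta\to0$, and use \eqref{eq:chain} for $\Rpp_n$ and $\gK_n$.
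\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dit}]
If $r_0\le1$, then \eqref{eq:dit} applies with $\beta_\theta=r_0$ and $H_\theta=B_{r_0}$. If $r_0>1$, the Taylor polynomial of $\theta\mapsto g_\theta(u)$ of degree $\lceil r_0\rceil-1$ at any point is bounded on $\gT$ by $L_\beta+CB_{r_0}$. Its gradient is then bounded too, so \eqref{eq:dit} applies with $\beta_\theta=1$. The risk of $\widehat P_n$ thus lies between $\Ror_n$ and $\Rpp_n+C/n$, and Theorem~\ref{thm:uniform} completes the proof.
\end{proof}

\section{Fixed Task Families}\label{app:fixed}

We prove the quasianalytic and Gevrey upper bounds, and then give one construction for all the fixed-model lower bounds. The H\"older upper bound in Theorem~\ref{thm:fixed} is contained in Theorem~\ref{thm:uniform}. By \eqref{eq:chain}, it suffices to bound $\gK_n$ from above and $\Ror_n$ from below.

For a Denjoy--Carleman budget, say that a smooth Hilbert-valued map $\phi$ on an open Euclidean set is \emph{of class $B$} if on each compact set $\|\partial^\alpha\phi\|\le C^{|\alpha|+1}B_{|\alpha|}$ for some $C$ and all $\alpha$. The class contains the analytic maps. It is closed under products and composition, and the inverse and implicit function theorems hold in it \citep[Sections~2 and~4]{bm2004}. The composition estimate uses only Fa\`a di Bruno's formula and the derivative bounds. It therefore also applies to a Hilbert-valued outer map on a closed cube.

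Because the budget is uniform in $u$, the map $\theta\mapsto g_\theta$ is smooth into $L^2$. Hence
\begin{equation}\label{eq:phi}
\phi(t)=g_{(\sin^2t_1,\dots,\sin^2t_d)},\qquad t\in\R^d,
\end{equation}
is of class $B$ and maps $[0,\pi/2]^d$ onto the whole family.

\subsection{Quasianalytic families}

We use resolution of singularities in the following form \citep[Section~4 and Theorem~5.9]{bm2004}. Let $B$ be quasianalytic, let $\Phi\not\equiv0$ be a real function of class $B$ on $\R^p$, and let $K\subset\R^p$ be compact. Then there is a proper smooth surjection $\sigma$ from a manifold onto a neighborhood of $K$ such that, in suitable coordinates centered at any given point, $\Phi\circ\sigma$ is a monomial times a smooth nonvanishing function.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:qa}]
We may assume that the family is not constant. Apply the resolution to $\Phi(t,t')=\|\phi(t)-\phi(t')\|^2$ and $K=[0,\pi/2]^{2d}$. Let $\Psi$ be the composition of $(t,t')\mapsto\phi(t)-\phi(t')$ with $\sigma$. Since $\Phi\ge0$, on each small coordinate box
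\[
\|\Psi(x)\|^2=x^{2\alpha}v(x),\qquad v>0 .
\]
If $\alpha_i\ge1$, then $\Psi$ vanishes on $\{x_i=0\}$, so $\Psi/x_i=\int_0^1(\partial_i\Psi)(\dots,\tau x_i,\dots)\od\tau$ is smooth. Repeating this step gives $\Psi=x^\alpha\Psi_0$, with $\Psi_0$ smooth and $\|\Psi_0\|^2=v>0$. Wherever $\Psi\ne0$, its direction is $\pm\Psi_0/\|\Psi_0\|$, and $\Psi_0/\|\Psi_0\|$ is continuous on the box. Finitely many compact boxes cover $\sigma^{-1}(K)$. The set
\[
\bigl\{(g_\theta-g_{\theta'})/\|g_\theta-g_{\theta'}\|:\ g_\theta\ne g_{\theta'}\bigr\}
\]
is therefore relatively compact in $L^2$.

Let $P$ be the orthogonal projection onto the span of a finite $\frac12$-net of this set, and let $D$ be its rank. Then $\|P(g_\theta-g_{\theta'})\|\ge\frac12\|g_\theta-g_{\theta'}\|$ for all $\theta,\theta'$. By a volume comparison in $\R^D$, an $\epsilon$-separated subset of the family in a ball of radius $R\epsilon$ has at most $(1+4R)^D$ points. The family thus has local entropy $(2D,D)$ at every scale. Lemma~\ref{lem:local} bounds $n\gK_n$ for $n\ge2D$, uniformly over priors. For smaller $n$, use $\gK_n\le2\log(L_\beta/\underline p)$.
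\end{proof}

\subsection{Gevrey families}

Let $B$ be a Gevrey budget of order $s>1$. This class is also closed under differentiation. Call a compact subset of $L^2$ \emph{thin} if, for some $C$ and all small $\epsilon$, it has local entropy
\[
\bigl(d(s-1)\log\log(1/\epsilon)+C,\ d\bigr)
\]
at scale $\epsilon$. Finite unions of thin sets are thin. The next proof uses the decomposition of a critical set by order of vanishing, as in \citet{morse1939}.

\begin{lemma}[Decomposition into thin sets]\label{lem:thin}
Let $\Omega\subset\R^p$ be open with $p\le d$, and let $\phi:\Omega\to L^2$ be of class $B$. Then countably many thin sets cover $\phi(\Omega)$.
\end{lemma}

\begin{proof}
We use induction on $p$; the case $p=0$ is trivial. Take a point at which the derivative of $\phi$ has rank $\rho$. By second countability, it suffices to cover the images of the points of rank $\rho$ in some neighborhood of it.

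Let $P:L^2\to\R^\rho$ be the orthogonal projection onto the range of the derivative at this point. By the inverse function theorem, there are local coordinates $(x,y)\in\R^\rho\times\R^{p-\rho}$ of class $B$ in which $P\phi(x,y)=x$. Work on a compact box around the point. Since $P\partial_x\phi$ is the identity and $P\partial_y\phi=0$, the rank equals $\rho$ exactly where $\partial_y\phi=0$. Let $Y$ be the compact subset of the box on which $\partial_y\phi$ and all its derivatives vanish.

At a point of rank $\rho$ outside $Y$, consider a nonzero derivative of $\partial_y\phi$ of least order. It shows that the point lies in $\{v=0,\nabla v\ne0\}$ for some $v=\langle\partial^\alpha\partial_{y_i}\phi,f\rangle$, with $f$ in a fixed countable orthonormal basis. These sets are covered by countably many graphs of class $B$ over open subsets of $\R^{p-1}$. The induction hypothesis covers their images.

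It remains to show that $\phi(Y)$ is thin. On a sub-box of side at most $h$ that meets $Y$, Taylor's theorem gives, for every integer $r\ge1$,
\[
\|\partial_y\phi\|\le C^{r+2}\,((r+1)!)^s\,(dh)^r/r!\le C_1\bigl(C_1hr^{s-1}\bigr)^r .
\]
Choose $r=\lceil2\log(1/\epsilon)\rceil$ and $h=(eC_1r^{s-1})^{-1}$, so that this bound is at most $C_1\epsilon^2$. On such a sub-box,
\[
|x-x'|\le\|\phi(x,y)-\phi(x',y')\|\le C|x-x'|+C\epsilon^2 .
\]
For small $\epsilon$, its image therefore contains at most $(CR)^\rho$ points that are $\epsilon$-separated and lie in a ball of radius $R\epsilon$. Finally, $Y$ is covered by $O(h^{-d})=O((\log(1/\epsilon))^{d(s-1)})$ such sub-boxes.
\end{proof}

\begin{proof}[Proof of the Gevrey upper bound in Theorem~\ref{thm:fixed}]
Fix the model and $\eta>0$. By Lemma~\ref{lem:thin} applied to \eqref{eq:phi}, some thin set contains $g_\Theta$ with probability at least $1-\eta$. Let $E$ be its preimage in $\gT$. Apply Lemma~\ref{lem:local} with $D=2d$, with $\Lambda'=d(s-1)\log\log n+O(1)$, and with $\Lambda=(ds+o(1))\log\log n$ from Proposition~\ref{prop:entropy}. This gives
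\[
\limsup_n\frac{n\gK_n}{\log\log n}\le d(s-1)+\eta ds .
\]
Let $\eta\to0$.
\end{proof}

\subsection{One model that is hard at infinitely many prompt lengths}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:qa} and~\ref{thm:fixed}]
We use the square wave and the notation of Appendix~\ref{app:lower}. In the Gevrey case, take $\delta<s-1$.

\emph{Cutoffs.} Fix a summable positive sequence $(w_j)$, specified below. For each $l\ge1$ there is a smooth $\chi_l:\R^d\to[0,1]$, supported in $(0,1)^d$ and equal to one on a set of volume at least $1-\delta2^{-l}$, with
\[
|\partial^\alpha\chi_l|\le C_l^{|\alpha|}/(w_1\cdots w_{|\alpha|}).
\]
To obtain it, convolve the indicator of a slightly smaller cube with the uniform laws on centered cubes of sides $c_lw_1,c_lw_2,\dots$, for small $c_l$. The bound follows by placing each derivative on a different factor \citep[cf.][Theorem~1.3.5]{hormander1990}.

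\emph{Layers.} Layer $l$ has a frequency $k=k^{(l)}$ and a prompt length $n_l$. These determine $h^{(l)}$, its smooth version $\tilde h^{(l)}$, and the amplitude $a_l$ in \eqref{eq:a}. Let $b_l$ be the power of two in $[k\log k,2k\log k)$, with $b_0=1$. Let $\mathcal D_l$ be the set of lower corners of the dyadic cubes of side $1/b_l$ in $\gT$. Define
\[
W_l(\theta,z)=a_l\sum_{c\in\mathcal D_l}\chi_l\bigl(b_l(\theta-c)\bigr)\,\tilde h^{(l)}_c(z),\qquad g_\theta=1+\sum_{l\ge1}W_l(\theta,\cdot).
\]
We choose the layers successively so that $n_l>n_{l-1}$, $\log k^{(l)}\ge l\,b_{l-1}^d$, and
\begin{gather}
[W_l]_r\le2^{-l}B_r\quad(r\in\gI),\label{eq:req1}\\
\sup_\theta\|W_l(\theta,\cdot)\|_{C^\beta}\le2^{-l}\min\bigl\{L_\beta-1,\ 1-\underline p,\ \delta,\ \delta a_1/4,\dots,\delta a_{l-1}/4\bigr\}.\label{eq:req2}
\end{gather}
The summands of $W_l$ have disjoint supports in $\theta$, so $|\partial_\theta^\alpha W_l|\le Ca_l(C_lb_l)^{|\alpha|}/(w_1\cdots w_{|\alpha|})$. With \eqref{eq:interp}, this yields \eqref{eq:req1} in each case.
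\begin{itemize}
\item \emph{H\"older.} Take $w_j=j^{-2}$ and $n_l=\lceil k^{2\beta_\theta(1+\delta)}\rceil$. Then $[W_l]_{\beta_\theta}\le C_la_lb_l^{\beta_\theta}\to0$ as $k\to\infty$.
\item \emph{Gevrey.} Take $w_j=j^{-1-\delta}$, $\nu=s-1-\delta$ and $n_l=\lceil\exp(k^{(1+\delta)/\nu})\rceil$. Then, uniformly in $r$,
\[
[W_l]_r/B_r\le Ca_l(C_lb_l)^r/(r!)^\nu\le Ca_l\exp\bigl(\nu(C_lb_l)^{1/\nu}\bigr)\to0\qquad(k\to\infty).
\]
\item \emph{Any non-quasianalytic budget.} Take $w_j=t_jB_{j-1}/B_j$, where $t_j\to\infty$ slowly enough that $\sum_jw_j<\infty$. Then $[W_l]_r/B_r\le Ca_l\sup_j(C_lb_l)^j/(t_1\cdots t_j)$, and the supremum is finite. Choose $k$ first and then take $n_l$ large.
\end{itemize}
The left side of \eqref{eq:req2} is at most $Ca_l(\log k)^{2\lceil\beta\rceil}$, which tends to zero in the same limits. So the choices can be made. Summing \eqref{eq:req1} and \eqref{eq:req2} shows that $g$ satisfies Assumption~\ref{ass}. Give it the uniform prior.

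\emph{Risk at length $n_l$.} Let $F$ be the set of $\theta$ at which the cutoff of every layer equals one. Then $|F|\ge1-\delta$. Let $E$ be the intersection of $F$ with one dyadic cube of side $1/b_{l-1}$. On $E$, the density $g_*=1+\sum_{j<l}W_j(\theta,\cdot)$ does not depend on $\theta$. Also $W_l(\theta,\cdot)=a_l\tilde h^{(l)}_c$ for a corner $c$ with $|\theta-c|\le\sqrt d/b_l$. By Lemma~\ref{lem:smooth} and \eqref{eq:req2}, for large $l$,
\[
\|g_\theta-g_*-a_lh_\theta^{(l)}\|\le a_l\bigl(\delta/2+Ck^{(l)}/b_l+\delta/4\bigr)\le\delta a_l .
\]
Apply Lemma~\ref{lem:converse} to each of the $b_{l-1}^d$ sets $E$ and add the results. Since $b_{l-1}^d/\log k^{(l)}\le1/l$,
\[
\Ror_{n_l}\ge(1-3\delta)^2\,(1-\delta-C/l)\sqrt{d\log k^{(l)}/(2n_l)} .
\]
In all cases $k^{(l)}\to\infty$, which proves the converse in Theorem~\ref{thm:qa}. In the H\"older and Gevrey cases, respectively,
\[
\log k^{(l)}\sim\frac{\log n_l}{2\beta_\theta(1+\delta)},\qquad\log k^{(l)}\sim\frac{s-1-\delta}{1+\delta}\log\log n_l .
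\]
Letting $\delta\to0$ proves the lower bounds in Theorem~\ref{thm:fixed}.
\end{proof}

\end{document}
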